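# Optimal error exponents of translation-invariant $\ell_1$ models for denoising textured images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total variation model removes texture along with noise. The usual remedies change the operator inside the $\ell_1$ norm, introduce additional unknown images, or apply Bregman iterations. We determine how much they can achieve on periodic $N\times N$ images that are sums of a fixed number of plane waves with bounded amplitudes of total variation at most $N$. The noise is Gaussian, and its level is known up to a fixed, arbitrarily small relative error. Among all translation-invariant $\ell_1$ models with a fixed number $r$ of unknown images, the best worst-case mean squared error is $N^{-4r/(4r+1)}$, up to logarithmic factors. The lower bound permits any number of filters, and the regularization parameter and the number of Bregman iterations may depend on the true image. To come within a power of $\log N$ of the minimax error, a number of unknown images of order $\log N/\log\log N$ is necessary and sufficient. For well-conditioned models with one unknown image, the exponent $4/5$ remains optimal without translation invariance and at an exactly known noise level.

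*Keywords:* Total variation; Bregman method; Image denoising; Texture; Wavelet packets; Lower bounds

## 1. Introduction

The model of Rudin, Osher, and Fatemi [20] recovers images of bounded variation at nearly the best possible rate [13,21], but it treats oscillations as noise [18]. The method of Goldstein and Osher [11] applies to general $\ell_1$ regularizers, so it is natural to look for one that also preserves texture. After proving convergence of the Bregman method, Jia, Zhao, and Zhao [14] proposed adding a second image, regularized by the total variation of its wavelet packet subimages. They observed an improvement on several textured images. In this paper we ask how far such modifications can go. For translation-invariant models and the class of images defined below, the best attainable exponent is determined by the number of unknown images.

Let $N$ be a power of two, $\Omega:=(\mathbb Z/N\mathbb Z)^2$, and $n:=N^2$. An image is an element of $\mathbb R^\Omega$. We write $\|\cdot\|_p$ for the unnormalized $\ell_p$ norms, and we set
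$$\tau_yu(x):=u(x-y),\qquad e_m(x):=e^{2\pi i\,m\cdot x/N},\qquad x,y,m\in\Omega.$$
The total variation of $a:\Omega\to\mathbb C$ is
$$TV(a):=\|a-\tau_{(1,0)}a\|_1+\|a-\tau_{(0,1)}a\|_1.$$
For a fixed integer $M\geqslant1$, let $\mathcal C_M$ be the class of images
$$u=\operatorname{Re}\sum_{l=1}^M a_le_{m_l},\qquad \|a_l\|_\infty\leqslant1,\quad TV(a_l)\leqslant N,\quad m_l\in\Omega. \tag{1.1}$$
The scaling $TV(a_l)\leqslant N$ corresponds to bounded variation on the unit square. A term with $m_l=0$ is a cartoon. The other terms are stripe patterns of unknown direction and frequency, which may end at sharp edges.

Let $Z:=(\mathbb R^\Omega)^r$. An *$\ell_1$ model with $r$ channels* is a minimization problem
$$\min_{z\in Z}\Big[R(z)+\frac\mu2\|Dz-f\|_2^2\Big],\qquad R(z)=\sum_{i\in I}|\Phi_iz|. \tag{1.2}$$
Here $f$ is the observed image, $I$ is any finite set, $D:Z\to\mathbb R^\Omega$ and $\Phi_i:Z\to\mathbb R^{d_i}$ are linear maps independent of $f$, and $|\cdot|$ is the Euclidean norm. The denoised image is $Dz$.

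Let $q$ divide $N$. The model has *period $q$* if $D\tau_y=\tau_yD$ and $R(\tau_yz)=R(z)$ for all $y\in q\Omega$. Period $1$ means translation invariance.

With periodic boundary conditions, the following models have period $1$:

- the isotropic and anisotropic TV models, their higher order versions, and undecimated frame models [4], all with $r=1$;
- second order total generalized variation [3], with $r=3$;
- the texture model of Gao and Bredies [10], with three channels per component;
- convolutional sparse coding with $r$ fixed atoms.

The periodized algorithm of [14, Section 6] is one sweep of alternating minimization for a model with $r=2$ and $q=8$.

We also allow the Bregman iteration of Osher et al. [19], which is designed to return lost detail to the image. Set $v^0:=0$, and for $k=1,2,\dots$ let
$$z^k\in\arg\min_z\Big[R(z)+\frac\mu2\|Dz-f-v^{k-1}\|_2^2\Big],\qquad u^k:=Dz^k,\qquad v^k:=v^{k-1}+f-u^k. \tag{1.3}$$
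Thus $u^1$ is the output of (1.2).

Fix $\sigma>0$ and $0<\eta<1$. Suppose that $f=u+\sigma'\xi$, where $\xi$ has independent standard normal entries and $\sigma'$ is only known to lie in $[(1-\eta)\sigma,\sigma]$. We define the error of a model by
$$\mathcal E(R,D):=\sup_{u\in\mathcal C_M}\ \inf_{\mu>0,\ k\geqslant1}\ \sup_{(1-\eta)\sigma\leqslant\sigma'\leqslant\sigma}\ \frac1n\,\mathbb E\|u^k-u\|_2^2. \tag{1.4}$$
In particular, $\mu$ and $k$ may be tuned with knowledge of the true image. Unless stated otherwise, the positive constants $c$, $C$, $N_0$ depend only on $\sigma,\eta,q,M$. They do not depend on $N$, $r$, or the model.

Put $\gamma_r:=4r/(4r+1)$. Our main result is that, for each $r$ and all sufficiently large $N$,
$$c\,r^{-4}(N\log N)^{-\gamma_r}\ \leqslant\ \inf_{R,D}\mathcal E(R,D)\ \leqslant\ C(\log N)^{3/2}N^{-\gamma_r}, \tag{1.5}$$
where the infimum is over all $\ell_1$ models with $r$ channels and period $q$. The optimal exponents are therefore $4/5,\ 8/9,\ 12/13,\dots$, whereas the minimax exponent over all estimators is $1$. Each additional channel gains a power of $N$ that no choice of filters can supply.

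In Section 2 we derive two geometric consequences of a small error. In Section 3 we construct the textures on which a model is tested. The lower bound in (1.5) is proved in Section 4. In Section 5 we treat well-conditioned models with one channel, assuming neither invariance nor uncertainty about the noise level. In Section 6 we prove the upper bound and determine how many channels are needed for a nearly minimax error.

The difference between analysis and synthesis regularization was studied by Elad, Milanfar, and Rubinstein [8]. Candès et al. [5, Section 4] observed that the analysis coefficients for a concatenation of two incoherent bases may fail to be sparse. That observation concerns a given operator. Our lower bound must handle all operators, however redundant or ill-conditioned, and all couplings between channels.

## 2. The Bregman iteration

In this section we express the accuracy of (1.3) in terms of $R$ and the closed, convex, symmetric set
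$$K:=\{p\in\mathbb R^\Omega:\ \langle p,Dz\rangle\leqslant R(z)\ \ \forall z\in Z\}.$$

The functional in (1.3) is constant along the subspace $\{R=0\}\cap\ker D$ and coercive on its orthogonal complement. Hence minimizers exist. Since $R$ is a seminorm, the optimality condition $\mu D^Tv^k\in\partial R(z^k)$ is equivalent to
$$\mu v^k\in K\qquad\text{and}\qquad\mu\langle v^k,u^k\rangle=R(z^k). \tag{2.1}$$
It follows that $v^k$ is the projection of $f+v^{k-1}$ onto $\mu^{-1}K$. So $u^k$ is uniquely determined and is a Lipschitz function of $f$.

By (2.1), both $\langle v^k-v^{k-1},u^k\rangle$ and $\langle v^k-v^{k+1},u^k\rangle$ are nonnegative. Their sum is $\langle u^{k+1}-u^k,u^k\rangle$, whence $\|u^k\|_2\leqslant\|u^{k+1}\|_2$. Put
$$w:=(u^1+\dots+u^k)/k,\qquad\lambda:=1/(k\mu).$$
Since $v^k=k(f-w)$, we obtain
$$\|w\|_2\leqslant\|u^k\|_2,\qquad f-w\in\lambda K,\qquad\langle f-w,u^k\rangle=\lambda R(z^k). \tag{2.2}$$

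**Theorem 1.** *Let $B>0$ and $0<\delta\leqslant1$, and let $\mathcal U$ be a finite nonempty set of images with $\|u\|_2\leqslant2B$. Suppose that for each $u\in\mathcal U$ there is a pair $(\mu,k)$ such that $\mathbb E\|u^k-u\|_2^2\leqslant\delta^2B^2$ for both $\sigma'=\sigma$ and $\sigma'=(1-\eta)\sigma$. Then there exists $\lambda>0$ with the following properties.*

(a) *There is a continuous map $\xi\mapsto p(\xi)\in\lambda K$ such that $\mathbb E\|p-\sigma\xi\|_2^2\leqslant25B^2$.*

(b) *For each $u\in\mathcal U$ there is $z_u\in Z$ such that $\|Dz_u-u\|_2\leqslant\delta B$ and $\lambda R(z_u)\leqslant30B^2/\eta$.*

**Proof.** Fix $u\in\mathcal U$ and its pair $(\mu,k)$, and let $\lambda_u:=1/(k\mu)$. Run the iteration at both noise levels with the same $\xi$. Let $u^k,w$ belong to the level $\sigma$. Denote $z^k,u^k,w$ at the level $(1-\eta)\sigma$ by $z',u',w'$.

In root mean square, the norms of $u^k$ and $u'$ are at most $3B$. By (2.2), those of $u-w$ and $u-w'$ are at most $5B$. Hence $p:=\sigma\xi+u-w$ satisfies (a) with $\lambda_u$ in place of $\lambda$.

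Applying (2.2) at the lower noise level, we find
$$\lambda_uR(z')=(1-\eta)\langle p,u'\rangle+\big\langle u-w'-(1-\eta)(u-w),\,u'\big\rangle.$$
Since $\langle p,u'\rangle\leqslant\lambda_uR(z')$, the Cauchy–Schwarz inequality gives $\eta\lambda_u\mathbb ER(z')\leqslant30B^2$.

The function $J(v):=\min\{R(z):Dz=v\}$ is a seminorm on the range of $D$, and $J(u')=R(z')$. Choose $z_u$ with $Dz_u=\mathbb Eu'$ and $R(z_u)=J(\mathbb Eu')$. Jensen's inequality yields (b) with $\lambda_u$ in place of $\lambda$.

Finally, take $\lambda:=\min_{u\in\mathcal U}\lambda_u$, and take $p$ from an image at which this minimum is attained. □

## 3. Textures and filters

In this section we construct $r+1$ random textures, each with the covariance of white noise. We then split an arbitrary filter into $r+1$ parts so that each part can respond strongly to only one of the textures. This is a form of the uncertainty principle, in the spirit of Donoho and Stark [7].

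Write $\hat\psi(m):=\sum_x\psi(x)\overline{e_m(x)}$. Then $\|\hat\psi\|_2^2=n\|\psi\|_2^2$ and $\|\psi\|_\infty\leqslant\|\hat\psi\|_1/n$.

For a power of two $\ell\leqslant N/2$, let $Q:=\{0,\dots,\ell-1\}^2$ and $\varphi:=\ell^{-2}1_Q*1_Q$. This function is supported in $\{0,\dots,2\ell-1\}^2$ and satisfies
$$\|\varphi\|_1=\ell^2,\qquad\|\hat\varphi\|_1=n,\qquad TV(\varphi)\leqslant4\ell.$$
By the Cauchy–Schwarz inequality, $\|\varphi\|_2\geqslant\ell/2$. Hence the unit vector $\chi_\ell:=\varphi/\|\varphi\|_2$ satisfies
$$\|\chi_\ell\|_\infty\leqslant\|\hat\chi_\ell\|_1/n\leqslant2/\ell,\qquad\|\chi_\ell\|_1\leqslant2\ell,\qquad TV(\chi_\ell)\leqslant8. \tag{3.1}$$

**Theorem 2.** *Let $r\geqslant1$, and let $\rho\leqslant1$ be an integral power of two with $\rho N^{1/(4r+1)}\geqslant16$. There exist a number $P$ with*
$$\tfrac1{128}(\rho/N)^{\gamma_r}\leqslant P\leqslant(\rho/N)^{\gamma_r}, \tag{3.2}$$
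*numbers $0<h_1<\dots<h_r$, and random images $u_0,\dots,u_r$ such that the following hold for $s=0,\dots,r$.*

(a) *The image $u_s$ takes finitely many values, all in $\mathcal C_1$, and $\|u_s\|_2^2\leqslant2Pn$.*

(b) *The law of $u_s$ is translation invariant, and $\mathbb E\,u_su_s^T=PI$.*

(c) *Let $\psi\in\mathbb R^\Omega$ with $\|\psi\|_2\leqslant1$. If $s\geqslant1$ and $\|\hat\psi\|_\infty\leqslant h_s$, or if $s<r$ and $\|\hat\psi\|_1\leqslant n/h_{s+1}$, then*
$$\mathbb P\big(|\langle\psi,u_s\rangle|>6\rho\log N\big)\leqslant2N^{-6}.$$

**Proof.** Let $t_*:=(8N)^{1/(4r+1)}(\rho/2)^{\gamma_r}$. The hypothesis gives $t_*\geqslant8$. Let $d$ be the largest power of two for which $t:=d^2/(8N)\leqslant t_*$. Then $t>t_*/4\geqslant2$. Define
$$P:=\frac t{16N}=\frac{t^2}{2d^2},\qquad A:=\frac{2t}\rho,\qquad\ell_s:=2tA^{2s},\qquad h_j:=2tA^{2j-1}.$$
The numbers $t$, $A$, $\ell_s$ are powers of two, $A\geqslant4$, and (3.2) holds. The inequality $t\leqslant t_*$ is equivalent to
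$$\sqrt{2P}=t/d\leqslant A^{-2r}. \tag{3.3}$$
Consequently $d^2=128PN^2\leqslant N^2$, and
$$2\ell_s/d\leqslant4/A^2\leqslant1,\qquad0\leqslant s<r. \tag{3.4}$$

Let $s<r$. Partition $\Omega$ into dyadic squares $F$ of side $d$. In each $F$ choose uniformly a dyadic subsquare of side $2\ell_s$, with lower left corner $y_F$, and a random sign $\varepsilon_F$. Also choose $y$ uniformly in $\Omega$. All choices are independent. Put
$$a_s:=t\sum_F\varepsilon_F\,\tau_{y+y_F}\chi_{\ell_s}.$$
The summands have disjoint supports. By (3.1),
$$\|a_s\|_\infty\leqslant2t/\ell_s\leqslant1,\qquad TV(a_s)\leqslant8tn/d^2=N,\qquad\|a_s\|_2^2=2Pn.$$
For $s=r$, let $a_r$ be the constant $\sqrt{2P}$.

Independently, choose a uniform frequency $m\in\Omega$ and a uniform $N$th root of unity $\zeta$. Define
$$u_s:=\operatorname{Re}(\zeta a_se_m).$$
Property (a) and the translation invariance follow from the construction. Since $\mathbb E\zeta^2=0$,
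$$\mathbb E\,u_s(x)u_s(x')=\tfrac12\,\mathbb E[a_s(x)a_s(x')]\ \mathbb E\operatorname{Re}e_m(x-x').$$
This equals $P$ if $x=x'$ and $0$ otherwise, which proves (b).

We turn to (c). For $s=r$, (3.3) gives $|\langle\psi,u_r\rangle|\leqslant\sqrt{2P}\,h_r\leqslant2t/A=\rho$.

For $s<r$, condition on $y,m,\zeta$. Then $\langle\psi,u_s\rangle$ is the sum of the independent centered variables
$$X_F:=t\,\varepsilon_F\operatorname{Re}\Big(\zeta\sum_x\psi(x)e_m(x)\chi_{\ell_s}(x-y-y_F)\Big).$$
If $\|\hat\psi\|_\infty\leqslant h_s$, then Parseval's identity and (3.1) give $|X_F|\leqslant2th_s/\ell_s=\rho$. If $\|\hat\psi\|_1\leqslant n/h_{s+1}$, then $\|\psi\|_\infty\leqslant1/h_{s+1}$, and $|X_F|\leqslant2t\ell_s/h_{s+1}=\rho$.

The functions $e_m\tau_{y+y'}\chi_{\ell_s}$, $y'\in2\ell_s\Omega$, are orthonormal, and each is selected with probability $(2\ell_s/d)^2$. By Bessel's inequality and (3.4),
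$$\sum_F\mathbb EX_F^2\leqslant t^2(2\ell_s/d)^2\leqslant16t^2/A^4\leqslant\rho^2.$$
Bernstein's inequality [2, Chapter 2] now gives, for $L\geqslant6$,
$$\mathbb P\Big(\Big|\sum_FX_F\Big|>L\rho\Big)\leqslant2\exp\Big(-\frac{L^2}{2+2L/3}\Big)\leqslant2e^{-L}.$$
Taking $L=6\log N$ completes the proof. □

Set $h_0:=0$ and $h_{r+1}:=\infty$. A real image $\psi$ with $\|\psi\|_2\leqslant1$ has the orthogonal decomposition
$$\psi=\sum_{j=0}^r\psi^{(j)},\qquad\widehat{\psi^{(j)}}:=\hat\psi\cdot1_{\{h_j\leqslant|\hat\psi|<h_{j+1}\}}. \tag{3.5}$$
The parts are real because $|\hat\psi|$ is even. The Fourier transform of $\psi^{(j)}$ has $\ell_\infty$ norm at most $h_{j+1}$ and, for $j\geqslant1$, $\ell_1$ norm at most $n/h_j$. Therefore $\psi^{(j)}$ satisfies the hypothesis of Theorem 2(c) for every $s\neq j$.

## 4. The lower bound

We now prove the lower bound in (1.5). From an accurate model we shall construct a matrix of order $(r+1)n$ that factors through $Z$ and is close to the identity. This is impossible, since $\dim Z=rn$. The principle that a matrix near the identity has large rank is well known; see [1].

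We write $\|X\|$, $\|X\|_{HS}$, and $\|X\|_*$ for the operator, Hilbert–Schmidt, and trace norms. Recall that $\|XY\|_*\leqslant\|X\|_{HS}\|Y\|_{HS}$.

Two classical facts will be used (see [16]). First, Khintchine's inequality says that the mean of $|\langle\varepsilon,v\rangle|$ over all sign vectors $\varepsilon$ lies between $|v|/2$ and $|v|$. Hence, for every $R$ as in (1.2), there are finitely many vectors $\phi_i\in Z$ such that
$$R(z)\leqslant R'(z):=\sum_i|\langle\phi_i,z\rangle|\leqslant2R(z). \tag{4.1}$$

Second, Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply it to the subspace $\{(\langle\phi_i,z\rangle)_i:z\in Z\}$ of $\ell_1$. Let $\omega_i$ be the sum of the absolute values of the $i$th entries of the basis vectors. Then
$$|\langle\phi_i,z\rangle|\leqslant\omega_iR'(z)\quad\forall z\in Z,\qquad\sum_i\omega_i\leqslant rn. \tag{4.2}$$
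This will make our estimates independent of the number of filters.

**Theorem 3.** *Suppose that $N\geqslant N_0$ and $N^{1/(4r+1)}\geqslant(\log N)^4$. Every $\ell_1$ model with $r$ channels and period $q$ satisfies*
$$\mathcal E(R,D)\geqslant c\,r^{-4}(N\log N)^{-4r/(4r+1)},$$
*where $\mathcal E$ is defined by (1.4) with fixed $\sigma>0$ and $0<\eta<1$.*

**Proof.** Let $\delta:=1/(6(r+1))$, and let $\rho$ be the largest integral power of two such that
$$\rho\leqslant\frac{\eta\sigma}{4000\,q\,r^2\log N}. \tag{4.3}$$
For large $N_0$ we have $r\leqslant\log N$ and $c(\log N)^{-3}\leqslant\rho\leqslant1$, so Theorem 2 applies. Since $P\leqslant N^{-4/5}$, we may also assume that $25P\leqslant\delta^2\sigma^2$.

By (3.2), it suffices to show that $\mathcal E(R,D)\geqslant\delta^2P$. Suppose not. Apply Theorem 1 with $B:=\sqrt{Pn}$ to the set of all values of $u_0,\dots,u_r$. After multiplying $R$ by a positive constant, we may assume that $\lambda=1$. Choose $\phi_i$ and $\omega_i$ as in (4.1) and (4.2).

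*Step 1: matrices obtained from the noise.* Let $p=p(\xi)\in K$ be given by Theorem 1(a). Then $\langle D^Tp,z\rangle\leqslant R'(z)$ for all $z$. By separation,
$$D^Tp=\sum_ib_i\phi_i,\qquad|b_i|\leqslant1.$$
We take the coefficient vector of least Euclidean norm, which is a measurable function of $\xi$. Define
$$\psi_i:=\mathbb E[b_i\xi],\qquad S:=\sigma^{-1}\mathbb E[\xi p^T].$$
The entries of $\xi$ are orthonormal random variables. Hence Bessel's inequality gives $\|\psi_i\|_2\leqslant1$ and
$$\|S-I\|_{HS}^2\leqslant\sigma^{-2}\,\mathbb E\|p-\sigma\xi\|_2^2\leqslant\delta^2n. \tag{4.4}$$
Decompose each $\psi_i$ as in (3.5), and define $Y_j:Z\to\mathbb R^\Omega$ by
$$Y_j:=\sigma^{-1}\sum_i\psi_i^{(j)}\phi_i^T,\qquad j=0,\dots,r.$$
Then $\sum_jY_j=SD$.

*Step 2: matrices obtained from the textures.* Fix $s$. Let $y$ be uniform on $\Gamma:=q\Omega$ and independent of $u_s$. With $z_u$ as in Theorem 1(b), put
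$$(u,z):=(\tau_yu_s,\ \tau_yz_{u_s}).$$
The law of this pair is invariant under $\Gamma$, and $u$ has the law of $u_s$. Since the model has period $q$,
$$\|Dz-u\|_2\leqslant\delta B,\qquad R'(z)\leqslant60Pn/\eta. \tag{4.5}$$
The map $T_s:=P^{-1}\mathbb E[zu^T]$ from $\mathbb R^\Omega$ to $Z$ commutes with translations by $\Gamma$. By Theorem 2(b), the entries of $u/\sqrt P$ are orthonormal random variables. So Bessel's inequality gives $\|DT_s-I\|_{HS}\leqslant\delta\sqrt n$. Together with (4.4), this yields
$$\|SDT_s-I\|_*\leqslant(2\delta+\delta^2)n\leqslant3\delta n. \tag{4.6}$$

Let $\bar Y_j$ be the average of $\tau_yY_j\tau_{-y}$ over $y\in\Gamma$, and put $G_{js}:=\bar Y_jT_s$. Then $G_{js}$ is the average of $\tau_yY_jT_s\tau_{-y}$, and it commutes with translations by $\Gamma$. Averaging does not increase the trace norm. Therefore (4.6) implies
$$\Big\|\sum_{j=0}^rG_{js}-I\Big\|_*\leqslant3\delta n. \tag{4.7}$$

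*Step 3: the blocks with $j\neq s$.* Let $V$ be the partial isometry in the polar decomposition of $G_{js}$. It is the limit of $G_{js}(G_{js}^TG_{js}+\epsilon I)^{-1/2}$ as $\epsilon\downarrow0$, so it is a real contraction commuting with translations by $\Gamma$. Hence
$$\|G_{js}\|_*=\operatorname{tr}(V^TG_{js})=\operatorname{tr}(V^TY_jT_s)=\frac1{\sigma P}\,\mathbb E\sum_i\langle\phi_i,z\rangle X_i, \tag{4.8}$$
where $X_i:=\langle V^T\psi_i^{(j)},u\rangle$.

Each joint eigenspace of the translations by $\Gamma$ is spanned by the $e_m$ with $m$ in a coset of $(N/q)\Omega$. Such a coset has $q^2$ elements. The map $V^T$ preserves these eigenspaces and does not increase the $\ell_2$ norm on any of them. Thus it increases the $\ell_1$ and $\ell_\infty$ norms of a Fourier transform by a factor of at most $q$.

Since $j\neq s$, Theorem 2(c) applies to $q^{-1}V^T\psi_i^{(j)}$ and gives
$$\mathbb P(|X_i|>6q\rho\log N)\leqslant2N^{-6}.$$
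Moreover, $|X_i|\leqslant\|u\|_2\leqslant N$. We estimate the terms with $|X_i|>6q\rho\log N$ by (4.2), and the others directly. By (4.5),
$$\mathbb E\sum_i|\langle\phi_i,z\rangle X_i|\leqslant\frac{60Pn}\eta\big(6q\rho\log N+rn\cdot N\cdot2N^{-6}\big)\leqslant\frac{420\,Pn\,q\rho\log N}\eta.$$
In view of (4.3) and (4.8), we conclude that
$$\|G_{js}\|_*<\frac n{8r^2},\qquad j\neq s. \tag{4.9}$$

*Step 4: the rank.* The block matrix $G:=(\bar Y_jT_s)_{0\leqslant j,s\leqslant r}$ has order $(r+1)n$ and factors through $Z$. Its kernel therefore has dimension at least $n$. On this kernel $G-I$ is an isometry, so $\|G-I\|_*\geqslant n$.

On the other hand, (4.7) and (4.9) give
$$\|G-I\|_*\leqslant\sum_{s=0}^r\Big(3\delta n+2\sum_{j\neq s}\|G_{js}\|_*\Big)<\frac n2+\frac{(r+1)n}{4r}\leqslant n.$$
This contradiction proves the theorem. □

## 5. Models without translation invariance

In this section we take $r=1$ and $D=I$, and replace invariance by a bound on a condition number. Discarding the zero maps among the $\Phi_i$, put
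$$\omega_i:=\|\Phi_i\|_{HS},\qquad\Sigma:=\sum_i\omega_i^{-1}\Phi_i^T\Phi_i,\qquad\kappa(R):=\frac{n\|\Sigma\|}{\operatorname{tr}\Sigma}.$$
Thus $\kappa(R)$ is the ratio of the largest eigenvalue of $\Sigma$ to the average one.

For the $\ell_1$ norm of the coefficients in an orthonormal basis or a unit norm tight frame, $\kappa(R)=1$. On a square grid of side at least $2$, the graph Laplacian has norm at most $8$ and average eigenvalue at least $2$. Hence, with the boundary conditions of [14], $\kappa(R)\leqslant4$ for the anisotropic TV model and $\kappa(R)\leqslant4\sqrt2$ for the isotropic model. The same bounds hold for the sum of the total variations of the subimages in any orthogonal wavelet packet decomposition, provided that the subimages are squares of side at least $2$.

In the following theorem the noise level is known exactly, and $\mu$ and $k$ may depend on both the image and the noise.

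**Theorem 4.** *Let $\sigma>0$ and $\kappa\geqslant1$. There are $c>0$ and $N_0$, depending only on $\sigma$ and $\kappa$, with the following property. If $N\geqslant N_0$, $r=1$, $D=I$, and $\kappa(R)\leqslant\kappa$, then there exists $u\in\mathcal C_1$ such that, for $f=u+\sigma\xi$,*
$$\inf_{\mu>0,\ k\geqslant1}\frac1n\|u^k-u\|_2^2\geqslant c\,(N\log N)^{-4/5}$$
*with probability at least $1-e^{-N}$.*

**Proof.** Normalize $R$ so that $\|\Sigma\|=1$. Then $n/\kappa\leqslant\sum_i\omega_i\leqslant n$, and the Cauchy–Schwarz inequality gives $R(v)\leqslant N\|v\|_2$.

Let $\rho$ be the largest integral power of two for which
$$\beta:=6\rho\log N\leqslant\frac{\min(1,\sigma)}{384\kappa}.$$
Apply Theorem 2 with $r=1$, and set $B:=\sqrt{Pn}$ and $\delta:=(32\kappa)^{-1/2}$. We shall use the Huber function
$$H(x):=\max_{|y|\leqslant\beta}(2xy-y^2).$$

We first choose $u$. Let $\psi$ be a unit vector, decomposed as in (3.5). For $s=0,1$, put $X:=\langle\psi,u_s\rangle$ and $Y:=\langle\psi^{(1-s)},u_s\rangle$. By Theorem 2, $|X|$ and $|Y|$ are at most $\sqrt{2Pn}$, and $|Y|\leqslant\beta$ outside an event of probability $2N^{-6}$. Hence
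$$\mathbb EH(X)\geqslant\mathbb E(2XY-Y^2)-12PN^{-4}=P\|\psi^{(1-s)}\|_2^2-12PN^{-4}.$$
Summing over $s$, we obtain $\sum_s\mathbb EH(\langle\psi,u_s\rangle)\geqslant P/2$.

The quadratic form $|\Phi_iv|^2/\omega_i^2$ is a convex combination of forms $\langle\psi,v\rangle^2$ with unit vectors $\psi$. Also, $x\mapsto H(\sqrt x)$ is concave. Therefore some value $u$ of $u_0$ or $u_1$ satisfies
$$\sum_i\omega_iH(|\Phi_iu|/\omega_i)\geqslant\frac{B^2}{4\kappa},\qquad\|u\|_2\leqslant\sqrt2B. \tag{5.1}$$

Next we show that subgradients near $u$ and near $-u$ are far apart. Suppose that $\|v-u\|_2\leqslant\delta B$ and $\|v'+u\|_2\leqslant\delta B$. Put
$$x_i:=\frac{|\Phi_iu|}{\omega_i},\qquad t_i:=\frac{|\Phi_i(v-u)|+|\Phi_i(v'+u)|}{\omega_i},\qquad y_i:=\min(x_i,\beta).$$
The number $\Delta_i:=|\Phi_iv|+|\Phi_iv'|-|\Phi_i(v+v')|$ is nonnegative and at least $2\omega_i(x_i-t_i)$. Consequently,
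$$\beta\Delta_i\geqslant2\omega_iy_i(x_i-t_i)\geqslant\omega_i\big(H(x_i)-t_i^2\big).$$
Since $\|\Sigma\|=1$, we have $\sum_i\omega_it_i^2\leqslant4\delta^2B^2$. Thus (5.1) gives $\sum_i\Delta_i\geqslant B^2/(8\kappa\beta)$.

If $g\in\partial R(v)$ and $g'\in\partial R(v')$, then $R(v+v')\geqslant\frac12\langle g+g',v+v'\rangle$. It follows that
$$\sum_i\Delta_i\leqslant\tfrac12\langle g-g',v-v'\rangle\leqslant2B\|g-g'\|_2,$$
and hence
$$\|g-g'\|_2\geqslant\frac B{16\kappa\beta}. \tag{5.2}$$

For $0\leqslant\alpha\leqslant2$, define
$$F_\alpha(\xi):=\inf_{v,\ g\in\partial R(v)}\max\big\{\delta^{-1}\|v-u\|_2,\ 32\kappa\beta\|g-\alpha\xi\|_2\big\}.$$
As $R$ is even, (5.2) shows that $F_\alpha(\xi)$ and $F_\alpha(-\xi)$ cannot both be less than $B$. So $\mathbb P(F_\alpha\geqslant B)\geqslant1/2$. The function $F_\alpha$ is $1$-Lipschitz. The Gaussian isoperimetric inequality [2, Chapter 10] therefore gives
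$$\mathbb P(F_\alpha\leqslant3B/4)\leqslant e^{-B^2/32}.$$

Apply this to $\alpha=0,1/N,\dots,2$. Note that $B^2\geqslant cN^{6/5}/\log N$ and $|F_\alpha(\xi)-F_{\alpha'}(\xi)|\leqslant|\alpha-\alpha'|\,\|\xi\|_2$. Using also the concentration of $\|\xi\|_2$, we find that for large $N$, with probability at least $1-e^{-N}$,
$$\tfrac34N\leqslant\|\xi\|_2\leqslant2N\qquad\text{and}\qquad F_\alpha(\xi)>B/2\quad\forall\alpha\in[0,2]. \tag{5.3}$$

Suppose that (5.3) holds and that $\|u^k-u\|_2\leqslant\delta B/2$ for some $\mu,k$. By (2.2), $g:=k\mu(f-w)$ belongs to $\partial R(u^k)$, and $\|u-w\|_2\leqslant3B$. We have $\|g\|_2\leqslant N$, while $\|f-w\|_2\geqslant\sigma N/2$ for large $N$. Therefore
$$\alpha:=k\mu\sigma\leqslant2\qquad\text{and}\qquad\|g-\alpha\xi\|_2\leqslant6B/\sigma.$$
This gives $F_\alpha(\xi)\leqslant B/2$, contrary to (5.3). So $n^{-1}\|u^k-u\|_2^2>\delta^2P/4$ for all $\mu,k$, and (3.2) completes the proof. □

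## 6. Optimal models

In this section we construct models that attain the exponents $\gamma_r$. Following the idea of [14], we regularize frequency subimages. We use a different depth of decomposition in each channel, as in multiscale Gabor dictionaries [17], and we minimize jointly over the channels, as in [22].

Fix a smooth function $\theta\geqslant0$ on $\mathbb R^2$, supported in $[-1,1]^2$, with $\sum_{\nu\in\mathbb Z^2}\theta(\cdot-\nu)^2=1$. Then $\theta(0)=1$. For a power of two $L$ with $2\leqslant L\leqslant N$ and for $\nu\in\{0,\dots,L-1\}^2$, define $W_{L,\nu}v:=g_{L,\nu}*v$, where
$$\hat g_{L,\nu}(m):=\sum_{y\in\mathbb Z^2}\theta(Lm/N-\nu-Ly).$$
These operators are self-adjoint on $\mathbb C^\Omega$, and $\sum_\nu W_{L,\nu}^2=I$.

By Poisson summation, $g_{L,\nu}$ is the $N$-periodization of $L^{-2}\check\theta(x/L)e^{2\pi i\nu\cdot x/L}$, where $\check\theta$ is the inverse Fourier transform of $\theta$. Hence
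$$\|g_{L,\nu}\|_1\leqslant C,\qquad\|g_{L,\nu}\|_2\leqslant C/L,\qquad\sum_x\operatorname{dist}(x,0)\,|g_{L,\nu}(x)|\leqslant CL. \tag{6.1}$$
Since $\sum_xg_{L,0}(x)=1$, it follows that
$$\|a-W_{L,0}a\|_1\leqslant CL\,TV(a). \tag{6.2}$$

Define
$$R_L(v):=\frac1L\sum_\nu\|W_{L,\nu}v\|_1,\qquad\|p\|_{(L)}:=L\max_\nu\|W_{L,\nu}p\|_\infty.$$
Then $|\langle p,v\rangle|\leqslant\|p\|_{(L)}R_L(v)$.

Given $r$, put $A:=N^{1/(4r+1)}$, and let $L_j$ be the power of two in $[A^{2j},2A^{2j})$. Our model is
$$R(z):=\sum_{j=1}^rR_{L_j}(z_j),\qquad Dz:=z_1+\dots+z_r. \tag{6.3}$$
Identifying $\mathbb C$ with $\mathbb R^2$, we see that it is an $\ell_1$ model with $r$ channels and period $1$. The proof below uses the standard method of dual certificates; see, e.g., [9].

**Theorem 5.** *There are constants $A_0\geqslant2$, $C_1$, and $C$, depending only on $\sigma$, $M$, and the fixed window $\theta$, with the following property. If $N^{1/(4r+1)}\geqslant A_0$ and $\mu^{-1}=C_1\sigma\sqrt{\log N}$, then the output $u^1$ of the model (6.3) satisfies*
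$$\frac1n\,\mathbb E\|u^1-u\|_2^2\leqslant C(\log N)^{3/2}N^{-4r/(4r+1)}$$
*for all $u\in\mathcal C_M$ and all noise levels $0\leqslant\sigma'\leqslant\sigma$.*

**Proof.** Write $L:=L_r$ and $\lambda:=1/\mu$, and let $\ell_*$ be the power of two in $[A,2A)$. Split each amplitude $a$ in (1.1) as
$$a=(a-W_{\ell_*,0}a)+\sum_{\ell_*\leqslant\ell<L}(W_{\ell,0}-W_{2\ell,0})a+W_{L,0}a,$$
where $\ell$ runs through powers of two. This gives a decomposition $u=u_{\rm f}+u_{\rm m}+u_{\rm c}$ into fine, middle, and coarse parts.

By (6.1) and (6.2),
$$\|u_{\rm f}\|_2^2\leqslant\|u_{\rm f}\|_\infty\|u_{\rm f}\|_1\leqslant CAN. \tag{6.4}$$

Consider a term $v=\operatorname{Re}\big(e_m(W_{\ell,0}-W_{2\ell,0})a\big)$ of $u_{\rm m}$. We have $\|v\|_1\leqslant C\ell N$, and $\hat v$ is supported in two squares of side $2N/\ell$. Thus at most $C(1+L_j/\ell)^2$ of the subimages $W_{L_j,\nu}v$ are nonzero, and
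$$R_{L_j}(v)\leqslant CN\max(L_j/\ell,\ \ell/L_j).$$
There is $j\in\{1,\dots,r\}$ with $A^{2j-1}\leqslant\ell\leqslant A^{2j+1}$. For this $j$ the maximum is at most $2A$. Assigning each term to such a channel, we obtain $z_{\rm m}\in Z$ with
$$Dz_{\rm m}=u_{\rm m},\qquad R(z_{\rm m})\leqslant CAN\log N. \tag{6.5}$$

By the same count of frequencies, the set $\Lambda:=\{\nu:W_{L,\nu}u_{\rm c}\neq0\}$ has at most $C$ elements. Let $\operatorname{sgn}$ denote the pointwise complex sign, with $\operatorname{sgn}0=0$. Define
$$p_0:=\frac1L\operatorname{Re}\sum_{\nu\in\Lambda}W_{L,\nu}\operatorname{sgn}(W_{L,\nu}u_{\rm c}),\qquad\xi_0:=\operatorname{Re}\sum_{\nu\in\Lambda}W_{L,\nu}^2\xi,\qquad\xi_1:=\xi-\xi_0.$$
By (6.1), $\|p_0\|_\infty\leqslant C/L$. The operator $\sum_{\nu\in\Lambda}W_{L,\nu}^2$ lies between $0$ and $I$ and has trace at most $Cn/L^2$. Since $n/L^2\leqslant AN$, we get
$$\|p_0\|_2^2+\mathbb E\|\xi_0\|_2^2\leqslant CAN. \tag{6.6}$$
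Moreover, if $A_0$ is large enough, then
$$\|p_0\|_{(L_j)}\leqslant CL_j/L\leqslant2C/A^2\leqslant1/2,\qquad j<r. \tag{6.7}$$

The map $\xi\mapsto\xi_1$ is a linear contraction. By (6.1), each of $\|\xi\|_{(L)}$ and $\|\xi_1\|_{(L_j)}$ is the maximum modulus of at most $N^4$ centered complex Gaussian variables with second moments at most $C$. For large $C_1$, the event
$$\mu\sigma\|\xi\|_{(L)}\leqslant1,\qquad\mu\sigma\|\xi_1\|_{(L_j)}\leqslant1/2\quad(j<r) \tag{6.8}$$
therefore has probability at least $1-N^{-8}$.

Assume (6.8), and put $p:=p_0+\mu\sigma'\xi_1$. For $j<r$, (6.7) gives $\langle p,v\rangle\leqslant R_{L_j}(v)$ for all images $v$. For the last channel,
$$\langle p,v\rangle\leqslant\frac1L\sum_{\nu\in\Lambda}\|W_{L,\nu}v\|_1+\frac{\mu\sigma'\|\xi\|_{(L)}}L\sum_{\nu\notin\Lambda}\|W_{L,\nu}v\|_1\leqslant R_L(v),$$
with equality throughout when $v=u_{\rm c}$. Hence $p\in K$ and $\langle p,u_{\rm c}\rangle=R_L(u_{\rm c})$.

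Let $h:=f-u^1-\lambda p$. These properties of $p$, together with (2.1) for $k=1$, imply
$$\langle h,u^1\rangle\geqslant0,\qquad\langle h,u_{\rm c}\rangle\leqslant0,\qquad\langle h,u_{\rm m}\rangle\leqslant2\lambda R(z_{\rm m}).$$
Set $d:=u^1-u_{\rm m}-u_{\rm c}$ and $y:=u_{\rm f}+\sigma'\xi_0-\lambda p_0$. Then $h=y-d$, so $\|d\|_2^2\leqslant\langle y,d\rangle+2\lambda R(z_{\rm m})$. Consequently,
$$\|d\|_2^2\leqslant\|y\|_2^2+4\lambda R(z_{\rm m}).$$
Since $u^1-u=d-u_{\rm f}$, the estimates (6.4)–(6.6) show that the event (6.8) contributes at most $CAN(\log N)^{3/2}$ to $\mathbb E\|u^1-u\|_2^2$.

Finally, (2.1) gives $\|u^1\|_2\leqslant\|f\|_2$, so $\mathbb E\|u^1-u\|_2^4\leqslant Cn^2$. By the Cauchy–Schwarz inequality, the complement of (6.8) contributes at most $CnN^{-4}$. As $AN/n=N^{-\gamma_r}$, the proof is complete. □

Theorems 3 and 5 establish (1.5). For $r=1$, the kernels $g_{L,\nu}$ have equal norms and their translates form a tight frame. Thus the model (6.3) has $\kappa(R)=1$, and the exponent in Theorem 4 is also sharp.

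We can now determine the number of channels required for a nearly minimax error.

**Theorem 6.** *Fix $\sigma>0$, $0<\eta<1$, $q$, $M$, and $\beta>0$. The following hold for all sufficiently large $N$.*

(a) *At noise level $\sigma$, every estimator has worst-case mean squared error at least $c/N$ on $\mathcal C_M$.*

(b) *The model (6.3) with $r=\lceil\log N/\log\log N\rceil$ and $\mu$ as in Theorem 5 has mean squared error at most $C(\log N)^{7/4}/N$ on $\mathcal C_M$, at every noise level $\sigma'\leqslant\sigma$.*

(c) *If an $\ell_1$ model with $r$ channels and period $q$ satisfies $\mathcal E(R,D)\leqslant(\log N)^\beta/N$, then*
$$4r+1>\frac{\log N}{(\beta+6)\log\log N}.$$

**Proof.** Part (a) is standard; compare [21]. Give $N/4$ fixed pixels independent uniform values in $\{0,1\}$, and set the others to zero. All such images belong to $\mathcal C_1$. The Bayes risk at each of these pixels is a positive constant depending only on $\sigma$, which proves (a).

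In (b), the number $N^{1/(4r+1)}$ tends to infinity and is at most $(\log N)^{1/4}$. So Theorem 5 applies.

If the conclusion of (c) fails, then $N^{1/(4r+1)}\geqslant(\log N)^{\beta+6}$ and $r\leqslant\log N$. Theorem 3 gives $\mathcal E(R,D)\geqslant c(\log N)^{\beta+1}/N$, which contradicts the hypothesis for large $N$. □

Earlier work on textures has mostly analyzed particular representations. Demanet and Ying [6] proved that wave atoms represent smooth warped oscillations sparsely. Kutyniok [15] proved asymptotic separation of cartoon and texture by curvelets and Gabor systems. Gao and Bredies [10] established well-posedness of a model with one component for each prescribed frequency. In a different direction, Unser and Ducotterd [23] showed that $\ell_1$ synthesis models can approximate every norm when the size of the dictionary is unrestricted. Formula (1.5) measures the statistical cost of restricting the size of a translation-invariant model. An analogous trade-off between redundancy and performance is known for range queries in databases [12].

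Our lower bounds concern the model (1.2) and the iteration (1.3). They do not cover regularizers built from the observed image, such as nonlocal graphs or adaptively chosen bases. Nor do they cover schemes that stop after one sweep over the channels. We leave open whether Theorem 3 holds with $\eta=0$, and whether it holds without invariance, beyond the case settled by Theorem 4.
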